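\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Et}{\overline{\mathrm{E}}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{How well an equivalent phase response curve can track a weakly driven oscillator with feedforward inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neuron with feedforward inhibition receives each input twice, first as excitation and then, after a delay, as inhibition. It has been proposed that its two phase response curves (PRCs) be replaced by a single equivalent PRC. This paper finds the best such PRC and its error, for a phase oscillator with Poisson inputs and Lipschitz PRCs of amplitude $\eps\to0$. The rates, delay and frequency are fixed, and two nondegeneracy conditions are assumed. The error is the long-run circular variance of the phase difference between the oscillator and a substitute with the same input and intrinsic frequency. Its infimum over all measurable PRCs is $\kappa\eps+o(\eps)$, with an explicit $\kappa>0$. The optimal PRC is explicit to second order, and unique to that order up to a phase shift. Near the optimum, a firing rate error of order $\eps^3$ already multiplies the variance by a factor of the form $x\coth x$. Under one further explicit condition, no PRC makes the error small both at the given input rates and at a different multiple of them.
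\end{abstract}

\section{Introduction}

Neurons of the deep cerebellar nuclei are sensitive to synchrony among the Purkinje cells that inhibit them \cite{person}. One possible source of this synchrony is shared input, since uncoupled oscillators tend to align their phases when they receive the same noise \cite{teramae,nakao05}. The theory of this effect describes each input by one phase response curve (PRC). A parallel fiber, however, acts on a Purkinje cell twice: it excites the cell directly, and shortly afterwards inhibits it through interneurons \cite{mittmann}.

Verduzco-Flores \cite{vf14,vf15} proposed merging the two effects into an \emph{equivalent PRC}. He constructed several versions, and tested them by giving one input train to both the original oscillator and its substitute and comparing their spikes. This suggests a question. Among all PRCs, which one performs best in such a test, and how well does it do?

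The difficulty is that the test runs indefinitely. With PRCs of amplitude $\eps$, a substitute makes an error of order $\eps^2$ when two inputs overlap. The common input removes only a fraction of order $\eps^2$ of the accumulated error per input, so terms that are negligible over one period decide the outcome.

The closest earlier work concerns oscillators with a prescribed mismatch. Goldobin and Pikovsky \cite{goldobin} analyzed small differences in the oscillators or in their noise. Nakao, Arai and Kawamura \cite{nakao07} used an averaged Fokker--Planck equation to obtain the density of the phase difference, including its inverse-square tail. Detuning and unequal PRCs are treated in \cite{yoshimura,burton}. These calculations anticipate the type of limit law found below, but they are formal, and they give no bound over a class of substitutes. The rigorous expansions in \cite{malicet} concern the stationary law and Lyapunov exponent of a single random circle system. The idea that noncommuting inputs limit the accuracy of a pathwise approximation goes back to Clark and Cameron \cite{clark}, who considered stochastic differential equations on a finite time interval.

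This paper has two parts. The first reduces the phase difference exactly to a Markov chain with constant drift, and constructs an equivalent PRC by projecting the effect of overlapping inputs onto the effects that a single PRC can produce. The second proves three results for weak inputs, under the nondegeneracy conditions \eqref{H}. Theorem \ref{thm:rate} gives the circular variance and the limit law of the phase difference for PRCs close to the constructed one. Theorem \ref{thm:opt}, the main result, shows that the constructed PRC has circular variance $\kappa\eps+o(\eps)$ and that no measurable PRC does better to leading order. Theorem \ref{thm:input} shows that, when the mean effect of overlaps is not zero, an accurate PRC stops being accurate if the input rates are rescaled. The paper ends with an example and a discussion of the limits of these results.

\section{Models}

The first subsection defines the test. The second reduces it to a Markov chain, and the third obtains the equivalent PRC.

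\subsection{Two oscillators, and a measure of their disagreement}

Phases lie in $\mathbb R/\mathbb Z$. A phase difference used as a number is taken in $(-\frac12,\frac12]$, unless it is called unwrapped. Finitely many synapses $j$ receive independent Poisson trains with rates $r_j>0$. The merged train has rate $r=\sum_j r_j$, times $t_n>0$ and labels $j_n$. A \emph{curve} is a family $f=(f_j)$ of real functions of phase, and
\[
\langle f,g\rangle=\sum_j r_j\int_0^1 f_jg_j\,d\theta,\qquad \|f\|^2=\langle f,f\rangle .
\]
The label $j_n$ is omitted when a curve is evaluated for the $n$-th input.

Fix a frequency $\omega>0$, a delay $d>0$, and Lipschitz curves $p,q$. The oscillator of \cite{vf14}, with excitatory PRCs $\eps p_j$ and inhibitory PRCs $\eps q_j$, and its substitute obey
\begin{align}
\dot\theta&=\omega+\eps\sum_n\big[p(\theta)\,\delta(t-t_n)+q(\theta)\,\delta(t-t_n-d)\big],\\
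\dot\psi&=\omega+\sum_n\Delta(\psi)\,\delta(t-t_n).
\end{align}
Each jump is computed from the phase just before it. A \emph{candidate} is any Borel curve $\Delta$ with $|\Delta|\le\frac12$. This allows every measurable phase transition function, and $\Delta$ may depend on $\eps$ and on all other parameters. The firing rates $\nu$ and $\nu_\Delta$ are the long-run velocities of the unwrapped phases.

Disagreement is measured by the circular variance, one of the synchrony measures of \cite{vf14}:
\[
v_T=1-\Big|\frac1T\int_0^Te^{2\pi i(\psi-\theta)}\,dt\Big| .
\]
Let $v_-(\Delta)$ and $v_+(\Delta)$ be the best constants such that
$v_-\le\liminf v_T\le\limsup v_T\le v_+$ almost surely, for all initial phases. A \emph{shift} replaces $\Delta$ by $\Delta(\cdot+x_0)$. This turns $\psi$ into $\psi-x_0$, and does not change $v_\pm$.

Throughout, $\eps$ is small, and $c,C$ denote positive constants that depend neither on $\eps$ nor on the candidate.

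\subsection{Reduction to a Markov chain for the phase difference}

We use a splitting construction of the kind introduced in \cite{athreya,nummelin}. Put $\alpha=(r/\omega)e^{-r(d+1/\omega)}$. An exponential gap between inputs can be generated as follows. With probability $\alpha$ it is a \emph{pause}, uniformly distributed on $(d,d+1/\omega)$. Otherwise it has a density $g(t)\le Ce^{-rt}$ of bounded variation.

Cut the time axis $d$ units after the start of each pause. Apart from an initial piece, this produces independent, identically distributed \emph{cycles}. Each consists of
\begin{enumerate}
\item a silent stretch, whose length is uniform on $(0,1/\omega)$;
\item a geometric number $N\ge1$ of inputs, separated by gaps of density $g$;
\item a final stretch of length $d$, by the end of which all inhibition has arrived.
\end{enumerate}
Let $\bar\tau$ be the mean length of a cycle, and write $\Et=\bar\tau^{-1}\E$ for expectation per unit time. The letter $W$ denotes a quantity of the form $CN^Ce^{C\eps N}$, which may change from line to line. Any fixed moment of $W$ is bounded for small $\eps$.

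Measure the input times $0=s_1<\dots<s_N$ of a cycle from its first input. Let $U$ be the value of $\psi$ just before that input, and put $u_n=U+\omega s_n$. Because of the silent stretch, $U$ is uniform and independent of the past and of $N$, the $s_n$ and the labels.

Let $G(u)$ be the sum of the jumps of $\theta$ in the cycle, if its phase before the first input is $u$. Define $G_\Delta(u)$ in the same way for $\psi$. A phase difference $x=\psi-\theta$ at the start of the cycle becomes $x+\xi(x)$ at its end, where
\begin{equation}\label{chain}
\xi(x)=\eta+\gamma(x),\qquad \eta=G_\Delta(U)-G(U),\qquad \gamma(x)=G(U)-G(U-x).
\end{equation}
The differences $x_k$ at the starts of the cycles thus form a Markov chain. The candidate enters only through $\eta$, which does not depend on $x$. Since $G$ is continuous, the chain is Feller for every candidate. Since $U$ is uniform, the drift is exactly constant:
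\begin{equation}\label{drift}
\E\gamma(x)=0,\qquad \E\xi(x)=\E\eta=:b=\bar\tau(\nu_\Delta-\nu).
\end{equation}
The last equality, and the existence of the firing rates, follow from the law of large numbers over cycles.

The phase of the substitute just before input $n$ is $\psi_n=u_n+\chi_n$, with $\chi_n=\sum_{m<n}\Delta(\psi_m)$. For $n\ge2$, $\chi_n$ does not depend on the gap $s_n-s_{n-1}$. The function $(1+t)g(t)$ is bounded when wrapped modulo $1/\omega$. Integrating first over this gap, or over $U$ if $n=1$, gives for every curve $f$
\begin{equation}\label{dens}
\E\big(|f(\psi_n)|\,\big|\,N\big)\le C\langle|f|,1\rangle,\qquad
\E\big(s_N|f(\psi_n)|\,\big|\,N\big)\le CN\langle|f|,1\rangle .
\end{equation}

For a stationary law $\rho$ of the chain, put $L(\rho)=1-|\int e^{2\pi ix}d\rho|$.

\begin{lemma}\label{lem:time}
Almost surely, for every limit point $v$ of $v_T$ there is a stationary law $\rho$ with
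\[
L(\rho)\le Cv,\qquad \big|\sqrt v-\sqrt{L(\rho)}\big|\le C(\eps+\|\Delta\|).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence of times along which the empirical law of the $x_k$ converges to some $\rho$. The martingale strong law, applied to a countable dense set of continuous functions, shows that almost surely all such limits are stationary. It also shows that the limit is unchanged if $x_k$ is weighted by the length of its cycle, or of its silent stretch, because these lengths are independent of the past.

Twice the circular variance is the squared $L^2$ distance from $e^{2\pi i(\psi-\theta)}$ to the constants of modulus one. In a silent stretch $\psi-\theta=x_k$, and these stretches fill a fixed positive fraction of time. This gives the first bound. In the whole cycle, $\psi-\theta$ stays within $Q=C\eps N+\sum_n|\Delta(\psi_n)|$ of $x_k$. By \eqref{dens}, $\E[(1+s_N)Q^2]\le C(\eps+\|\Delta\|)^2$. The strong law and the triangle inequality give the second bound.
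\end{proof}

\subsection{Obtaining an equivalent PRC from the overlap of inputs}

An isolated input is reproduced exactly by
\[
\Delta^0(\theta)=\eps p(\theta)+\eps q\big(\theta+\eps p(\theta)+\omega d\big),
\]
which is the first of the expected-inhibition curves in \cite{vf14}. It equals $\eps Z+O(\eps^2)$, where $Z(\theta)=p(\theta)+q(\theta+\omega d)$.

Suppose now that synapse $j$ is activated at phase $\theta$, and synapse $l$ a time $s<d$ later. The second excitation then precedes the first inhibition, whereas $\Delta^0$ applies them in the opposite order. As the next lemma shows, the resulting error is governed by
\begin{equation}
K_{jl}(\theta,s)=q_j'(\theta+\omega d)\,p_l(\theta+\omega s)-p_l'(\theta+\omega s)\,q_j(\theta+\omega d).
\end{equation}
Set $K_{jl}=0$ for $s\ge d$. For one cycle define
\[
S[f]=\sum_{n}f(u_n),\qquad P=\sum_{n<m}K_{j_nj_m}(u_n,s_m-s_n).
\]
From now on $h=\Delta-\Delta^0$.

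\begin{lemma}\label{lem:exp}
As $\eps\to0$ the following hold.
\begin{enumerate}
\item[(a)] $|\gamma(x)|\le\eps|x|W$, and $\gamma(x)=\eps S[Z-Z(\cdot-x)]+O(\eps^2W)$.
\item[(b)] $\eps^{-2}\gamma(\eps y)\to yS[Z']$ in $L^2$, uniformly for bounded $y$.
\item[(c)] $\eta=\sum_n\lambda_nh(\psi_n)-\eps^2P_\eps$, where $|\lambda_n-1|\le\eps W$, $|P_\eps|\le W$, and $P_\eps\to P$ in $L^2$. If $N=1$, then $G=\Delta^0$ and $\eta=h(U)$.
\item[(d)] If $\|\Delta\|\to0$ and $z_\eps\to z$ weakly in $L^2$, then $\sum_nz_\eps(\psi_n)\to S[z]$ weakly in $L^2$. The same holds with strong convergence in both places.
\end{enumerate}
\end{lemma}

\begin{proof}
After subtracting the free rotation, a cycle acts on $\theta$ by $2N$ maps $u\mapsto u+\eps f_a(u)$. Here $f_a$ runs over the functions $p(\cdot+\omega s_n)$ and $q(\cdot+\omega s_n+\omega d)$. Hence $G$ has Lipschitz constant at most $(1+C\eps)^{2N}-1$, and differs from $\eps\sum_af_a$ by at most $C\eps^2N^2$. This proves (a).

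Almost surely every $f_a$ is differentiable at $U$. Then, uniformly for bounded $y$,
\[
G(U-\eps y)=\eps S[Z]-\eps^2yS[Z']+\eps^2\sum_{a\text{ before }a'}f_{a'}'(U)f_a(U)+o(\eps^2).
\]
Dominated convergence gives (b).

The function $G_{\Delta^0}$ is built from the same maps, with each inhibition placed directly after its own excitation. The pairs whose order changes are inhibition $n$ and excitation $m$, for $0<s_m-s_n<d$. So $P_\eps=\eps^{-2}(G-G_{\Delta^0})(U)$ is bounded by $W$ and tends to $P$. Next compare the candidates $\Delta$ and $\Delta^0$, both started at $U$. At input $n$ their unwrapped difference is multiplied by $1+O(\eps)$, because $\Delta^0$ has Lipschitz constant $O(\eps)$, and then $h(\psi_n)$ is added. This proves (c).

In (d) the sums are bounded in $L^2$ by \eqref{dens}, and large values of $N$ contribute uniformly little. So fix $N$, the labels and one index $n$. The case $n=1$ is immediate. For $n\ge2$, condition on $U$ and on all gaps except $s_n-s_{n-1}$. This fixes $\chi_n$ and leaves $u_n$ with a bounded density. Now $\chi_n\to0$ in probability by \eqref{dens}. Also $z_\eps(\cdot+\chi)\to z$, weakly or strongly as assumed, when $\eps$ and $\chi$ tend to zero. Bounded convergence finishes the proof, testing against bounded random variables in the weak case.
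\end{proof}

Thus, for $h=\eps^2z$, the error in one cycle is $\eps^2(S[z]-P)$ to leading order. To compute its moments, define
\begin{gather*}
\bar K=\sum_{j,l}r_jr_l\int_0^d\!\!\int_0^1K_{jl}\,d\theta\,ds,\qquad
B=\sum_{j,l}r_jr_l\int_0^d\!\!\int_0^1K_{jl}^2\,d\theta\,ds,\\
M_j(\theta)=\sum_lr_l\int_0^d\big[K_{jl}(\theta,s)+K_{lj}(\theta-\omega s,s)\big]\,ds .
\end{gather*}
Notice that $\langle M,1\rangle=2\bar K$.

\begin{lemma}\label{lem:mom}
Let $\|f\|<\infty$ and $\iota\in\{0,1\}$. Then $\Et(S[f]-\iota P)=\langle f,1\rangle-\iota\bar K$. If this is zero, then
\[
\Et(S[f]-\iota P)^2=\|f-\iota M\|^2+\iota B .
\]
\end{lemma}

\begin{proof}
Consider a Poisson process with finite intensity measure $\Lambda$, a function $f\in L^2(\Lambda)$, and a bounded symmetric kernel $k$. The sum of $f$ over points minus the sum of $k$ over unordered pairs has variance
\[
\int\Big(f-\int k\,d\Lambda\Big)^2d\Lambda+\frac12\iint k^2\,d\Lambda\,d\Lambda
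\]
(see \cite[Chapter 12]{last}). Apply this to
\[
\Psi_T=\sum_{t_n\le T}f(\omega t_n)-\iota\sum_{t_n<t_m\le T}K_{j_nj_m}(\omega t_n,t_m-t_n).
\]
By periodicity, its mean is $T(\langle f,1\rangle-\iota\bar K)+O(1)$, and its variance is $T(\|f-\iota M\|^2+\iota B)+O(1)$.

Inputs in different cycles are more than $d$ apart. The complete cycles therefore contribute copies of $S[f]-\iota P$, each independent of the earlier cycles. Sum these up to the first cycle that ends after $T$, a stopping time with mean $T/\bar\tau+O(1)$. The sum differs from $\Psi_T$ by $o(\sqrt T)$ in $L^2$, because the absolute values of the terms in one cycle have a square-integrable total. Wald's first and second identities give the two claims.
\end{proof}

We now choose $z$ so that $S[z]-P$ has mean zero and the least variance. Minimizing $\|z-M\|^2+B$ subject to $\langle z,1\rangle=\bar K$ gives the minimizer and the minimum
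\begin{equation}\label{zstar}
z^*=M-\frac{\bar K}{r},\qquad V=B+\frac{\bar K^2}{r}.
\end{equation}
The proposed equivalent PRC is $\Delta^0+\eps^2z^*$. For any $z$ with $\langle z,1\rangle=\bar K$, Lemma \ref{lem:mom} gives
\begin{equation}\label{az}
\Et\big(S[z+yZ']-P\big)^2=V+\|z-z^*+yZ'\|^2=:a_z(y).
\end{equation}

Put $D(x)=\|Z(\cdot+x)-Z\|^2$ and $A=\|Z'\|^2$. For the rest of the paper we assume
\begin{equation}\label{H}
D(x)>0\ \text{ for }x\ne0\pmod 1,\qquad B>0.\tag{H}
\end{equation}
The first condition says that $Z$ has no period shorter than 1. The second says that the order of excitation and inhibition matters. Since $D(x)/x^2\to A>0$ as $x\to0$, we have $cx^2\le D(x)\le Cx^2$. The preceding estimates then give
\begin{equation}\label{outer}
\Et\gamma(x)^2=\eps^2D(x)+O(\eps^3|x|+\eps^4),\qquad
\|\Delta^0(\cdot+x)-\Delta^0\|\ge c\eps|x|-C\eps^2 .
\end{equation}
Finally, with $\ell(x)=1-\cos2\pi x$, define
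\begin{equation}\label{kappa}
I=\int_0^1\frac{\ell(x)}{D(x)}\,dx,\qquad \kappa=\frac{I\sqrt{AV}}{\pi}.
\end{equation}

The conditions are easy to check in the usual examples. With $\bar p=\sum r_jp_j$ and $\bar q=\sum r_jq_j$, integration by parts gives
\[
\bar K=\frac2\omega\int_0^1\big[\bar p(\theta)-\bar p(\theta+\omega d)\big]\,\bar q(\theta+\omega d)\,d\theta .
\]
If $\bar q$ is a negative multiple of $\bar p$, this is a positive multiple of $\int[\bar p(\theta+\omega d)-\bar p(\theta)]^2d\theta$. Take the half sinusoids of \cite{vf14}, where each $p_j$ and each $-q_j$ is a positive multiple of $|\sin\pi\theta|$, and let $\omega d\notin\mathbb Z$. Then $\bar K>0$, which implies $B>0$. The first Fourier coefficient of each $Z_j$ is not zero, so \eqref{H} holds.

\section{The tracking error for weak inputs}

The curve $z^*$ was chosen by looking at one cycle and at one family of candidates. It remains to compare it with all candidates over unlimited time. A candidate may vary on arbitrarily fine scales, or make rare large jumps, so a diffusion approximation cannot be assumed. The first subsection proves an inequality that replaces it.

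\subsection{Details of the limit}

In the expectations below, $x$ has a stationary law $\rho$ and is independent of the cycle. We abbreviate $\xi(x),\gamma(x)$ to $\xi,\gamma$.

\begin{lemma}\label{lem:prior}
If $L=\E\ell(x)\le\frac12$, then $\|h\|^2+|b|+\E\xi^2\le C\eps^2(L+\eps^2)$.
\end{lemma}

\begin{proof}
Write $e(t)=e^{2\pi it}$ and $m=1-\E e(\eta)$. Stationarity gives
\[
m\,\E e(x)=\E\big[e(x)e(\eta)(e(\gamma)-1)\big]
=\E\Big[e(x)\big(2\pi i\gamma+2\pi i\gamma\,(e(\eta)-1)+O(\gamma^2)\big)\Big].
\]
The first term vanishes by \eqref{drift}. We have $|\E e(x)|\ge\frac12$, $\E\gamma^2\le C\eps^2L$, and $\E|e(\eta)-1|^2\le2|m|$. Hence $|m|\le C\eps\sqrt{L|m|}+C\eps^2L$, and so $|m|\le C\eps^2L$.

On the event $N=1$ we have $\eta=h(U)$, and $|h|\le\frac34$. Therefore $\|h\|^2\le C\,\mathrm{Re}\,m$. Lemma \ref{lem:exp}(c) and \eqref{dens} give $\E\eta^2\le C(\|h\|^2+\eps^4)$. Finally $|b|\le C(|m|+\E\eta^2)$, and $\E\xi^2\le2\E\eta^2+2\E\gamma^2$.
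\end{proof}

For a bounded periodic function $\varphi$, let
\[
R_\varphi(x,t)=t^2\int_0^1(1-u)\,\varphi(x+ut)\,du .
\]
If $\varphi$ is the difference of two probability densities, there is a periodic $f$ with $f''=\varphi$ and $|f'|\le1$. Taylor's formula and stationarity give $b\,\E f'(x)+\E R_\varphi(x,\xi)=0$. In particular, every bounded probability density $\varphi_0$ on the circle satisfies
\begin{equation}\label{balance}
\big|\E R_{\varphi_0}(x,\xi)-\tfrac12\E\xi^2\big|\le|b| .
\end{equation}

The next lemma shows that a good candidate concentrates the phase difference on the scale $\eps$. To allow for large jumps, sizes are measured by
\[
H(t)=\min(t^2,\eps|t|).
\]
This function satisfies $H(s+t)\le4H(s)+4H(t)$, and $H(ut)\le u^2H(t)$ for $u\ge1$.

\begin{lemma}\label{lem:center}
If $L(\rho)=O(\eps)$, then after a shift of the candidate
\begin{equation}\label{tight}
\rho(|x|>t)\le C\eps/t\quad(t>0),\qquad \langle H(h),1\rangle\le C\eps^4 .
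\end{equation}
Here $C$ also depends on the constant in the hypothesis. If the second bound holds from the start, no shift is needed.
\end{lemma}

\begin{proof}
First shift so that $\E\ell(x)=L(\rho)$. Lemma \ref{lem:prior} gives $|b|+\E\xi^2\le C\eps^3$. Let $J$ be an arc of length $\eps$, and $\varphi_0$ the uniform density on the concentric arc of length $3\eps$. For $x\in J$ we have $R_{\varphi_0}(x,t)\ge H(t)/(6\eps)$. Let $F(x)$ be the expectation of $H(\xi(x))$ for fixed $x$. By \eqref{balance},
\begin{equation}\label{arc}
\int_JF\,d\rho\le C\eps^4 .
\end{equation}

The function $F$ is continuous. If $x_0$ minimizes it, then $8F(x)\ge\E H(\xi(x)-\xi(x_0))$ for each fixed $x$. When $N=1$, this difference is $\Delta^0(U-x_0)-\Delta^0(U-x)$. It is $O(\eps)$, so $H$ is comparable to its square. By \eqref{outer},
\[
F(x)\ge c\eps^2|x-x_0|^2\qquad\text{if }|x-x_0|\ge C\eps .
\]
An arc $J$ at distance $k\eps$ from $x_0$ therefore has mass at most $C/k^2$. Summing gives $\rho(|x-x_0|>t)\le C\eps/t$.

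It follows that some arc of length $\eps$ has mass at least $c$, so \eqref{arc} gives $F(x_0)\le C\eps^4$. When $N=1$ we have $\xi(x_0)=\Delta(U)-\Delta^0(U-x_0)$. Shifting by $x_0$ thus yields \eqref{tight}.

If the second bound holds both before and after a total shift $x_1$, subtraction gives $\|\Delta^0(\cdot+x_1)-\Delta^0\|\le C\eps^2$. Then $x_1=O(\eps)$ by \eqref{outer}, and the shift can be omitted.
\end{proof}

The expression $\beta\coth(\beta/\sigma)$ will mean $\sigma$ when $\beta=0$. It is always at least $\sigma$.

\begin{lemma}\label{lem:limit}
Take a sequence $\eps\to0$, with candidates and stationary laws satisfying \eqref{tight}. Along a subsequence the following hold.
\begin{enumerate}
\item[(a)] The law of $x/\eps$ converges to a probability law $\mu$, and $L(\rho)/\eps$ converges to a number $L_\infty$.
\item[(b)] The curves $z_\eps=\eps^{-2}h\,\ind_{|h|\le\eps^{3/2}}$ converge weakly in $L^2$ to a curve $z$ with $\langle z,1\rangle=\bar K$.
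\item[(c)] There are $\beta\in\mathbb R$ and $\Theta\ge0$ such that
\begin{equation}\label{ineq}
\frac{L_\infty}{I}\ge\int\big[(a_z+\Theta)\zeta+2\beta Y\big]\,d\mu,\qquad Y(y)=\int_{-\infty}^y\zeta-\frac12,
\end{equation}
for every continuous probability density $\zeta$ with compact support. If $\Theta=0$, the convergence in (b) is strong.
\item[(d)] $L_\infty\ge I\beta\coth(\beta/\sigma)$, where $\sigma=\pi^{-1}\sqrt{A(\Theta+\min a_z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the phase difference.}
By \eqref{tight}, $x/\eps$ is tight, $\E x^2\le C\eps$, and $\E|x|\le C\eps\log(1/\eps)$. Thus
\[
L(\rho)=\E\ell(x)+O\big((\E\sin2\pi x)^2\big)=\E\ell(x)+o(\eps),
\]
which gives (a). Lemma \ref{lem:prior} gives $b=O(\eps^3)$ and $\|\Delta\|=O(\eps)$.

\emph{Step 2: the error in one cycle.}
Lemma \ref{lem:exp}(c), \eqref{dens} and \eqref{tight} give $\E H(\eta)\le C\eps^4$. Hence
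\begin{equation}\label{tail}
\E|\eta|\ind_{|\eta|>t}\le C\eps^4/\min(t,\eps).
\end{equation}
With $W$ as in Lemma \ref{lem:exp}(a), define
\[
\mathcal G=\{|\eta|\le\eps^{3/2},\ W\le\eps^{-1/2}\},\qquad X_\eps=\eps^{-2}\eta\ind_{\mathcal G}.
\]
Both $X_\eps$ and $z_\eps$ are bounded in $L^2$. Take a subsequence along which $z_\eps$ has a weak limit $z$.

With probability tending to one, $\mathcal G$ occurs and every $|h(\psi_n)|$ is at most $\eps^{3/2}$. So $X_\eps-\sum_nz_\eps(\psi_n)+P$ tends to zero in probability, by Lemma \ref{lem:exp}(c). Being bounded in $L^2$, it tends to zero weakly. By Lemma \ref{lem:exp}(d), $X_\eps$ tends weakly to $X=S[z]-P$.

From $b=O(\eps^3)$, \eqref{tail}, and the Cauchy--Schwarz inequality on $\{W>\eps^{-1/2}\}$, we get $\E X_\eps\to0$. Thus $\E X=0$, which proves (b).

Along a further subsequence let $\Theta=\lim\Et(X_\eps-X)^2$. If $\Theta=0$, restricting to $N=1$ shows that $z_\eps\to z$ strongly. Lemma \ref{lem:exp}(b), weak convergence and \eqref{az} give, uniformly for bounded $y$,
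\begin{equation}\label{inner}
\eps^{-4}\,\Et\big[\xi(\eps y)^2\ind_{\mathcal G}\big]\to a_z(y)+\Theta .
\end{equation}

\emph{Step 3: a test function.}
The function $w=\ell/(ID)$ is a continuous even probability density on the circle. Let $f_0$ be the periodic solution of $f_0''=\delta-w$ with $f_0(0)=0$. It is even, and concave on $(0,1)$. So $f_0'(0\pm)=\pm\frac12$ and $0\le f_0(x)\le|x|/2$.

Put $\zeta_\eps(x)=\eps^{-1}\zeta(x/\eps)$, $w_\eps=w*\zeta_\eps$ and $f=f_0*\zeta_\eps$. Then
\[
f''=\zeta_\eps-w_\eps,\qquad 0\le f(x)\le|x|+C\eps,\qquad |f'|\le\tfrac12 .
\]
Moreover $w_\eps\to w$ uniformly, and $f'(\eps y)\to Y(y)$ uniformly for bounded $y$.

Let $\mathcal B=\{|\eta|>\eps^{1/4}\}$. By \eqref{tail}, its probability is $O(\eps^{11/4})$, and $\E\eta\ind_{\mathcal B^c}=O(\eps^3)$. Along a last subsequence define $\beta=\lim\eps^{-3}\Et\eta\ind_{\mathcal B^c}$. None of the subsequences depends on $\zeta$. Stationarity says that
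\begin{align}
0={}&\Et\big[(f(x+\xi)-f(x))\ind_{\mathcal B}\big]+\Et\big[f'(x)\xi\ind_{\mathcal B^c}\big]\notag\\
&+\Et\big[R_{\zeta_\eps}(x,\xi)\ind_{\mathcal B^c}\big]-\Et\big[R_{w_\eps}(x,\xi)\ind_{\mathcal B^c}\big].\label{four}
\end{align}
We estimate these four expectations in turn.

Since $f\ge0$ and $x$ is independent of $\mathcal B$, the first is at least $-C\eps^{11/4}\E f(x)=-o(\eps^3)$.

For the second, \eqref{drift} allows us to replace $\gamma\ind_{\mathcal B^c}$ by $-\gamma\ind_{\mathcal B}$. H\"older's inequality gives
\[
\E|\gamma|\ind_{\mathcal B}\le\eps\,\E|x|\;\E W\ind_{\mathcal B}\le C\eps^{3/2}(\eps^{11/4})^{3/4}=o(\eps^3).
\]
Since $\eta$ is independent of $x$, the second expectation is $\eps^3\beta\int Y\,d\mu+o(\eps^3)$.

The third has a nonnegative integrand. Restrict it to $\mathcal G\cap\{|x|\le y_1\eps\}$, where $y_1\ge1$ is fixed and $\zeta$ is supported in $(-y_1/2,y_1/2)$. There $\xi=O(\eps^{3/2})$, so $R_{\zeta_\eps}(x,\xi)=\xi^2(\zeta(x/\eps)+o(1))/(2\eps)$ uniformly. By \eqref{inner}, the restricted expectation is
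\[
\tfrac12\eps^3\int(a_z+\Theta)\zeta\,d\mu+o(\eps^3).
\]

For the fourth, notice that $\E\eta^2\ind_{\mathcal B^c}\le\eps^{-3/4}\E H(\eta)=o(\eps^3)$, while $\E\gamma^2=O(\eps^3)$. So the factor $\xi^2$ in $R_{w_\eps}$ can be replaced by $\gamma^2$ at a cost of $o(\eps^3)$. On $\mathcal B^c$ we have $|\xi|\le\eps^{1/4}+\eps W$, and always $\gamma^2\le\eps^2x^2W^2$, with $W$ and $\mathcal B$ independent of $x$. Uniform continuity therefore lets us replace $w_\eps(x+u\xi)$ by $w(x)$, and drop the indicator, at the same cost. By \eqref{outer} the result is
\[
\tfrac12\eps^2\,\E[w(x)D(x)]+o(\eps^3)=\frac{\eps^3L_\infty}{2I}+o(\eps^3).
\]
Substituting the four estimates in \eqref{four} proves \eqref{ineq}.

\emph{Step 4: the choice of $\zeta$.}
The function $a=a_z+\Theta$ is a positive quadratic with leading coefficient $A$, so $\int dy/a=1/\sigma$. Choose the probability density
\[
\zeta(y)\ \propto\ \frac1{a(y)}\exp\Big(-2\beta\int_0^y\frac{dt}{a(t)}\Big).
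\]
Since $a\zeta$ is bounded, \eqref{ineq} extends to this $\zeta$ by continuous cutoffs and dominated convergence. The integrand $a\zeta+2\beta Y$ has derivative zero, so it equals a constant $k$. If $\beta=0$, then $k=\sigma$. Otherwise the limits of $a\zeta$ at $-\infty$ and $+\infty$ are $k+\beta$ and $k-\beta$, and their ratio is $e^{2\beta/\sigma}$. Hence $k=\beta\coth(\beta/\sigma)$, which proves (d).
\end{proof}

\subsection{The effect of a firing rate mismatch}

For candidates without large jumps or rapid oscillations at order $\eps^2$, the inequality becomes an equality.

\begin{theorem}\label{thm:rate}
Assume \eqref{H}. Let $\Delta=\Delta^0+\eps^2z_\eps$, where the curves $z_\eps$ are uniformly bounded and $\|z_\eps-z\|\to0$. Suppose that $(\nu_\Delta-\nu)/\eps^3\to\beta\in\mathbb R$, and put $\sigma=\pi^{-1}\sqrt{A\min a_z}$. As $\eps\to0$:
\begin{enumerate}
\item[(a)] $v_\pm(\Delta)=\eps I\beta\coth(\beta/\sigma)+o(\eps)$.
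\item[(b)] Sample $(\psi-\theta)/\eps$ over the times when no inhibition is pending. Almost surely, the long-run limit points of its empirical law converge weakly, as $\eps\to0$, to the law with density proportional to
\[
\frac1{a_z(y)}\exp\Big(2\beta\int_0^y\frac{dt}{a_z(t)}\Big).
\]
\item[(c)] If $\nu_\Delta=\nu$, every limit point as $T\to\infty$ of $T^{-1}\E(\psi(T)-\theta(T))^2$, for the unwrapped difference, equals $\sigma\eps^3+o(\eps^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any sequence $\eps\to0$ and any stationary laws, and keep the notation of the preceding proof. Now $|\eta|\le\eps^2W$ and $|\xi|\le\eps W$. The event $\mathcal G^c$, which contains $\mathcal B$, has probability $O(\eps^{10})$. It contributes $o(\eps^3)$ to each term of \eqref{four} and to $\E R_{\zeta_\eps}(x,\xi)$.

On $\mathcal G\cap\{|x|>y_1\eps\}$ we have $|\xi|\le|x|/2$, so $R_{\zeta_\eps}(x,\xi)=0$. For $|x|\le y_1\eps$ we have $|\xi|\le\eps^2W$. Therefore $\E R_{\zeta_\eps}(x,\xi)=O(\eps^3)$, and \eqref{balance} gives $\E\xi^2=O(\eps^3)$. It follows that $\E\gamma^2=O(\eps^3)$, and then $\E x^2=O(\eps)$ by \eqref{outer}. By Lemma \ref{lem:center}, \eqref{tight} holds without a shift.

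Apply Lemma \ref{lem:limit}. Its $\beta$ is the present one by \eqref{drift}, and $\Theta=0$ by the strong form of Lemma \ref{lem:exp}(d). Step 3 used an inequality only for the first and third terms of \eqref{four}, and we have just seen that the discarded parts are $o(\eps^3)$. So \eqref{ineq} is an equality for every $\zeta$. Step 4 gives $L_\infty=I\beta\coth(\beta/\sigma)$, and Lemma \ref{lem:time} gives (a).

For (b), use $\int Y\,d\mu=\int\zeta(y)[\mu(y,\infty)-\frac12]\,dy$. Equality in \eqref{ineq} for all $\zeta$ means that
\[
a_z(y)\,\mu(dy)=\big(L_\infty/I+\beta-2\beta\mu(y,\infty)\big)\,dy .
\]
So $\mu$ has a density $\mu'$ with $(a_z\mu')'=2\beta\mu'$, and this is the stated density. At a time in cycle $k$ with no pending inhibition, Lemma \ref{lem:exp}(a),(c), applied to the inputs received so far, puts $\psi-\theta$ within $\eps(|x_k|+\eps)W$ of $x_k$. By tightness this error is negligible on the scale $\eps$. The total length of these times in a cycle is independent of the past, so (b) follows as in Lemma \ref{lem:time}.

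For (c), $b=0$, so \eqref{balance} and the equality just proved give
\[
\Et\xi^2=2\,\Et R_{\zeta_\eps}(x,\xi)=\sigma\eps^3+o(\eps^3)
\]
for every stationary law. The unwrapped $x_k$ form a martingale, whose conditional variance is a bounded continuous function of $x_k$ modulo 1. Stop it at the end of the cycle containing $T$. Its mean square displacement is the expected sum of these conditional variances. After division by $T$, the almost sure limit points of this sum are values of $\Et\xi^2$ under stationary laws. The number of cycles divided by $T$ is uniformly integrable, so the same bounds hold in expectation. The initial piece and the last cycle change the displacement by $o(\sqrt T)$ in $L^2$, which proves (c).
\end{proof}

\subsection{The effect of PRC shape}

We can now compare all candidates. Recall that $z^*$, $V$ and $\kappa$ are given by \eqref{zstar} and \eqref{kappa}.

\begin{theorem}\label{thm:opt}
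Assume \eqref{H}, and let $\eps\to0$ with the other parameters fixed.
\begin{enumerate}
\item[(a)] With the infimum taken over all candidates,
\[
\inf_\Delta v_-(\Delta)=\kappa\eps+o(\eps).
\]
\item[(b)] There are Lipschitz candidates $\Delta^*$, with invertible phase transition functions, such that
\[
\|\Delta^*-\Delta^0-\eps^2z^*\|=o(\eps^2),\qquad \nu_{\Delta^*}=\nu,\qquad v_+(\Delta^*)=\kappa\eps+o(\eps).
\]
For them, the law in Theorem \ref{thm:rate}(b) is the centered Cauchy law with scale $\sqrt{V/A}$.
\item[(c)] If a family of candidates has $v_-(\Delta)\le\kappa\eps+o(\eps)$, there are shifts $x_\eps$ such that
\[
\sum_j\int_0^1\big|\Delta_j(\theta+x_\eps)-\Delta^0_j(\theta)-\eps^2z^*_j(\theta)\big|\,d\theta=o(\eps^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (b). The curve $z^*$ is bounded. Let $z^*_\eps$ be its moving average over arcs of length $\sqrt\eps$, and consider $\Delta^0+\eps^2(z^*_\eps+t)$ for a constant $t$. Its Lipschitz constant is $O(\eps)$, so its phase transition functions are invertible. The drift $b$ is continuous in $t$. For fixed $t$, Lemmas \ref{lem:exp}(c),(d) and \ref{lem:mom} give
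\[
\eps^{-2}\,\Et\eta\to\langle z^*+t,1\rangle-\bar K=rt .
\]
By the intermediate value theorem there are $t_\eps\to0$ for which $b=0$. Theorem \ref{thm:rate} now applies with $z=z^*$, $\beta=0$ and $a_z(y)=V+Ay^2$. This proves (b), and the upper bound in (a).

Next take any sequence of candidates with $v_-\le\kappa\eps+o(\eps)$. For suitable initial phases, with positive probability $v_T$ has a limit point $v\le v_-+\eps^2$. Lemma \ref{lem:time} supplies a stationary law with $L(\rho)=O(\eps)$. After a shift, Lemma \ref{lem:prior} gives $\|\Delta\|=O(\eps)$. The second bound of Lemma \ref{lem:time} then gives $L(\rho)=v+O(\eps^{3/2})$. Lemmas \ref{lem:center} and \ref{lem:limit} show that, along a subsequence,
\[
\kappa\ \ge\ \liminf\frac{v_-}{\eps}\ \ge\ L_\infty\ \ge\ \frac I\pi\sqrt{A(\Theta+\min a_z)}\ \ge\ \kappa .
\]
This proves the lower bound in (a).

It also forces $\Theta=0$ and $\min a_z=V$. Thus $z_\eps\to z$ strongly, and $z+y_0Z'=z^*$ for some $y_0$. By \eqref{tight}, the part of $h$ removed by the truncation has $L^1$ norm $O(\eps^{5/2})$. So $h/\eps^2\to z$ in $L^1$. By Lemma \ref{lem:exp}(b) with $N=1$, a further shift by $\eps y_0$ adds $y_0Z'$ to this limit. Every sequence has a subsequence with this property, which proves (c).
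\end{proof}

\subsection{The effect of the input rate}

The correction $z^*$ is proportional to the overall input rate. When $\bar K\ne0$, some dependence on that rate is needed even to make the error tend to zero.

\begin{theorem}\label{thm:input}
Suppose that $\bar K\neq0$, and fix a positive $\lambda\ne1$. There is $c>0$ such that, for all small $\eps$:
\begin{enumerate}
\item[(a)] $v_-(\Delta^0)\ge c$;
\item[(b)] every candidate has $v_-\ge c$ for at least one of the two sets of input rates $(r_j)$ and $(\lambda r_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that any sequence of candidates with $\eps\to0$ and $v_-\to0$ satisfies
\begin{equation}\label{mean}
\eps^{-2}\langle\Delta-\Delta^0,1\rangle\to\bar K .
\end{equation}
The left side is unchanged by shifts. By Lemmas \ref{lem:time} and \ref{lem:prior} we may therefore assume that $\|h\|=o(\eps)$ and $b=o(\eps^2)$. Lemma \ref{lem:exp}(c) and \eqref{dens} then give
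\[
\Et\sum_nh(\psi_n)=\eps^2\bar K+o(\eps^2).
\]
Since $\Et S[h]=\langle h,1\rangle$, it remains to replace $\psi_n$ by $u_n$.

Fix $N$, the labels and $n\ge2$. Averaging over the gap $s_n-s_{n-1}$ turns $h(\psi_n)-h(u_n)$ into
\[
\tilde h(u_{n-1}+\chi_n)-\tilde h(u_{n-1}),\qquad \tilde h(u)=\int h(u+\omega t)g(t)\,dt .
\]
Since $g$ has bounded variation, $\|\tilde h'\|\le C\|h\|$. The displayed difference is at most $2|\chi_n|$ times the Hardy--Littlewood maximal function of $\tilde h'$ at the uniformly distributed point $u_{n-1}$. The maximal operator is bounded on $L^2$ of the circle, and $\chi_n$ has $L^2$ norm at most $CN\eps$ by \eqref{dens}. The expected difference is therefore $O(N\eps\|h\|)$. Summing over $n$ and averaging over $N$ gives an error of $o(\eps^2)$, which proves \eqref{mean}.

For $\Delta=\Delta^0$ the left side of \eqref{mean} is zero, so (a) holds. Multiplying the rates by $\lambda$ leaves $\Delta^0$ unchanged, multiplies the left side by $\lambda$, and multiplies $\bar K$ by $\lambda^2$. Thus \eqref{mean} cannot hold at both sets of rates, which proves (b).
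\end{proof}

\section{Discussion}

For weak inputs, under \eqref{H}, the test proposed in \cite{vf14} selects one equivalent PRC to second order, up to a shift. The optimal substitute usually stays within $O(\eps)$ of the original phase. One might then expect a circular variance of order $\eps^2$. It is of order $\eps$ because the phase difference has a heavy tail, and occasionally travels around the whole circle. By Theorem \ref{thm:rate}(c), the mean square number of turns gained or lost grows at the rate $\eps^3\sqrt{AV}/\pi$, to leading order.

\subsection{Balanced excitation and inhibition}

Take one synapse with $p=-q=1-\cos2\pi\theta$. Put $\phi=2\pi\omega d$, and assume $\omega d\notin\mathbb Z$. Then $\|Z\|^2=r(1-\cos\phi)$, $A=4\pi^2\|Z\|^2$, and $D=2\|Z\|^2\ell$. Direct integration gives
\begin{gather*}
\bar K=\frac{r^2}{\omega}(1-\cos\phi),\qquad z^*=rd\,Z'+\frac r\omega(1-\cos\phi),\\
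\kappa^2=\frac{4\pi^2rd}{1-\cos\phi}\Big(\frac32-\frac{\sin\phi}{\phi}-\frac{\sin2\phi}{4\phi}\Big)+\frac{r^2}{\omega^2}(1-\cos\phi).
\end{gather*}
The term $rdZ'$ amounts to a shift. In this example the best equivalent PRC is therefore $\Delta^0$ plus a constant chosen to match the firing rate. With that constant the circular variance tends to zero like $\kappa\eps$. Without it, Theorem \ref{thm:input}(a) keeps the variance bounded away from zero.

For short delays $\kappa\sim2\pi\sqrt{rd}$, so the coefficient decreases only as the square root of the delay. The values $r=600$ Hz and $\omega=50$ Hz used in \cite{vf14} give $\kappa\approx5.5$ for a delay of 1 ms, and $\kappa\approx15.7$ for 5 ms.

\subsection{Is a single PRC adequate?}

For following one weakly driven oscillator at fixed input rates, it is. The requirement that is hardest to meet is the firing rate. By Theorem \ref{thm:rate}(a), a mismatch $\beta\eps^3$ multiplies the error by $(\beta/\sigma)\coth(\beta/\sigma)$. Theorem \ref{thm:input} adds that, if $\bar K\ne0$, the PRC has to be recalibrated when the overall input rate changes.

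These conclusions are asymptotic. They are not uniform in the rates or the delay, and they do not quantify the error at the finite amplitudes simulated in \cite{vf14,vf15}. The substitute was required to keep the intrinsic frequency of the cell, and the cases excluded by \eqref{H} were not treated. Finally, following a trajectory is a different requirement from reproducing the statistics of synchrony in a population. A PRC that fails the first test may still be useful for the second.

\end{document}
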